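# Quorum Search: When Program Synthesis Does Not Need Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-guided program synthesis lists the programs of a grammar by increasing cost until one fits the examples. Even with constant delay, this takes time proportional to the rank $t$ of the first solution. We ask whether that much time is needed.

We design Quorum Search, which lists only fragments of programs and combines $O(\log m)$ of them by a vote, where $m$ is the number of examples. The algorithm is classical, but its analysis rests on a new dichotomy in quantum query complexity. Evaluating terms with $k$ leaves over a fixed finite algebra takes $\Omega(k)$ queries if the algebra can count modulo a prime, and $O(k^{1-c})$ queries otherwise.

For every language with finitely many values, we fit all examples in time $t^{0.8}$, up to factors polynomial in the sizes of the input and of the solution. If the language cannot count, the time drops to $t^\varepsilon$ for every $\varepsilon>0$. This case includes propositional logic, saturating addition with min and max, and temporal logic and regular expressions on words of fixed length. If the language can count, statistical query algorithms need $t^{1-o(1)}$ steps.

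Thus, among statistical query algorithms, counting is exactly what makes enumeration necessary.

## 1 Introduction

In programming by example, we are given a grammar and input-output examples, and we look for a program that fits the examples. A cost function, often predicted by a neural network, indicates which programs to try first. Best-first search follows this order exactly.

Work on best-first search has concentrated on the delay between two programs. The delay is logarithmic for Heap Search (Fijalkow et al. 2022), and logarithmic per cost tuple for Bee Search (Ameen and Lelis 2023). Eco Search (Matricon, Fijalkow and Lagarde 2024) makes it constant for integer costs. This ends one line of improvement, since listing $t$ programs takes $t$ steps. However, the rank $t$ of a solution is typically exponential in its size.

This paper asks **for which languages synthesis can be done in much less time than the rank of the solution**. We study all domain-specific languages (DSLs) with finitely many values, with arbitrary grammars and arbitrary positive real costs.

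Some relaxation of the task is unavoidable. Under the Strong Exponential Time Hypothesis (SETH), returning a program of the grammar takes time $t^{1-o(1)}$, even when disjunction is the only primitive (Section 6.2). We therefore allow the output to be a *quorum*: a vote among $O(\log m)$ tests, each of which runs a fragment that costs no more than the solution. The quorum must fit every example. For propositional logic it can be rewritten as an ordinary formula, at most $(\log m)^{O(1)}$ times larger than the size bound on the solution.

Our contributions are as follows.

- We prove that terms over a finite algebra have polynomially sublinear quantum query complexity if and only if the algebra cannot count modulo a prime (Theorem 1).
- For DSLs that cannot count, we find a quorum deterministically in time $t^\varepsilon$, for every $\varepsilon>0$ (Theorem 2).
- For every finite DSL, we find a quorum in randomised time $t^{\omega/3+\varepsilon}$ (Theorem 3). Here $\omega<2.372$ is the exponent of matrix multiplication (Alman et al. 2025).
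- In the statistical query model, we prove that the exponent of $t$ is $1$ if the DSL counts and $0$ otherwise (Theorem 4).

| Algorithm | DSL | Output | Dependence on $t$ |
|---|---|---|---|
| Best-first enumeration | any | cheapest solution | $t$ |
| Theorem 3 | finite | quorum | $t^{0.8}$ |
| Theorem 2 | finite, does not count | quorum | $t^\varepsilon$ |
| Any statistical query algorithm | finite, counts | arbitrary | at least $t^{1-o(1)}$ |

**Paper structure.** Section 2 gives the definitions. Section 3 explains how to cut trees, and Section 4 proves the query dichotomy. Section 5 presents and analyses Quorum Search. Section 6 gives lower bounds and limitations, Section 7 discusses related work, and Section 8 lists open problems.

## 2 Background

### 2.1 Finite DSLs, grammars and costs

A *finite DSL* has finitely many types, each with a finite non-empty set of values. It has finitely many primitives, which are total typed functions of arity between $1$ and $r$, where $r\ge2$. The DSL is fixed, and all constants may depend on it.

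Symbols of arity $0$, that is, variables and constants, are called *atoms*. They belong to the input, so their number is unbounded. An *example* $(x,y)$ consists of a valuation $x$ of the atoms and an expected output $y$.

A grammar has typed non-terminals, an initial non-terminal $S$, and $n$ rules of the form $X\to f(X_1,\dots,X_k)$ or $X\to a$. It is deterministic: there is at most one rule for each non-terminal and symbol. A primitive may appear under several names. Every non-terminal generates some program, and we identify programs with their derivation trees.

Each rule has a positive real cost, and the cost of a tree is the sum of the costs of its rules. The *rank* of a program $P$ from $S$ is the number of programs from $S$ of cost at most $\mathrm{cost}(P)$.

An *instance* consists of a grammar with costs, $m$ examples, and a budget $(t,L)$. We are promised that some program $P^*$ from $S$, of rank at most $t$ and with at most $L$ nodes, fits all examples. We assume $n,m,t,L\ge2$, and we count arithmetic operations at unit cost.

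### 2.2 Pieces, tables and quorums

A *piece* is a derivation tree from any non-terminal in which at most one leaf, the *hole*, is left unexpanded. Its *table* on a valuation is its value if it has no hole. Otherwise its table is the map from the value of the hole to the value of the root. Let $q$ be the total number of possible tables, which is a constant.

A *test* is a condition of the form "the piece $\pi$ has table $g$". A *clause* is a conjunction of tests, possibly empty, together with a sign. It evaluates to its sign, $+1$ or $-1$, if all its tests hold, and to $0$ otherwise.

**Definition 1.** A *quorum* assigns a list of clauses to each output value. The score of a value is the sum of its clauses, and the quorum returns a value of maximal score.

### 2.3 Counting

A *shape* is a typed tree of primitives whose leaves are distinct variables, except for at most one hole. We write $|T|$ for the number of leaves of a shape $T$, not counting the hole. We write $M(T)$ for the set of its tables over all assignments to these leaves. Every piece has a shape, obtained by replacing each occurrence of an atom by a fresh variable.

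**Definition 2.** A DSL *counts* if there are a prime $p$, distinct values $a_0,\dots,a_{p-1}$, a shape $C$ with a hole, and tables $g_0,\dots,g_{p-1}\in M(C)$ such that $g_j(a_i)=a_{i+j \bmod p}$ for all $i,j$.

This property is decidable, because the finitely many sets $M(T)$ can be computed by closure under the primitives. Exclusive or and wrap-around addition count. Negation does not, because all the $g_j$ must come from the same shape.

**Lemma 1.** *Suppose that the values are vectors of a fixed length over a finite totally ordered set. Suppose that each argument of each primitive has a direction, non-decreasing or non-increasing, with the following property. Whatever the other arguments, entry $i$ of the result depends only on entries $1,\dots,i$ of this argument, and varies with entry $i$ in the given direction. Then the DSL does not count.*

*Proof.* The property is preserved by composition, so all tables of a shape $C$ have it, with a common direction. Suppose that $C$ counts. Let $i$ be the first entry on which $a_0,\dots,a_{p-1}$ are not all equal, and let $E$ be the set of their $i$th entries. Each $g_j$ induces a monotone permutation of $E$. Since $g_0$ induces the identity and $|E|\ge2$, the direction is non-decreasing. Hence $g_1$ also induces the identity. All the $a_j$ then have the same $i$th entry, a contradiction. ∎

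The lemma applies to the following DSLs:

- propositional logic with $\wedge,\vee,\neg$ and threshold gates;
- bounded integers with min, max, and saturating addition and subtraction;
- linear temporal logic on traces of fixed length, with positions ordered from last to first;
- regular expressions on words of fixed length, with factors ordered by length.

In the last two cases, a final projection to a Boolean output does not introduce counting.

### 2.4 Quantum query complexity

Let $F$ be a function on a set of words of equal length over a finite alphabet. We write $Q(F)$ for its quantum query complexity with error $1/3$. We use only the following published facts.

**(Q1)** Up to absolute constant factors, $Q(F)$ is the least $A$ for which there are vectors $u_{x,i},v_{x,i}$ satisfying $\sum_i\|u_{x,i}\|^2\le A$, $\sum_i\|v_{x,i}\|^2\le A$ and
$$\sum_{i:\,x_i\ne y_i}\langle u_{x,i},v_{y,i}\rangle=[F(x)\ne F(y)]\quad\text{for all }x,y.$$
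This remains true if the equation is required only when $F(x)\ne F(y)$ (Lee et al. 2011, Theorems 1.1 and 3.4).

**(Q2)** For functions $G_i$ on disjoint sets of letters, $Q(F(G_1,\dots,G_k))=O(Q(F)\max_iQ(G_i))$ (Lee et al. 2011, Lemmas 5.1 and A.2).

**(Q3)** A disjunction of $k$ predicates, each depending on at most $\sigma$ letters, has complexity $O(\sigma\sqrt k)$ (Grover 1996).

**(Q4)** The probability that an algorithm with $d$ queries gives a fixed answer is a sum of functions that each depend on at most $2d$ letters. Computing the sum of $k$ bits modulo a fixed prime takes $\Omega(k)$ queries (Beals et al. 2001).

A *strategy* for $F$ is a probability distribution over finitely many decision trees, each computing $F$ without error. A node may ask for the value of any function $G$ of the input. It is charged $Q(G)$, where $G$ is restricted to the inputs that reach the node. The next lemma is a standard use of (Q1), in the spirit of Belovs and Yolcu (2023).

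**Lemma 2.** *If a strategy for $F$ has expected total charge at most $A$ on every input, then $Q(F)=O(A)$.*

*Proof.* For each node, take the vectors of the first form of (Q1), with zero vectors for inputs that do not reach the node. Form the direct sum over all nodes of all trees, scaling each tree by the square root of its probability. The sums of squared norms are $O(A)$.

If $F(x)\ne F(y)$, then each tree has exactly one node that both inputs reach and that separates them. This node contributes the probability of its tree, and the other nodes contribute $0$. The second form of (Q1) gives the claim. ∎

## 3 Cutting Trees

Let $T$ be a shape or a piece. A *part* of $T$ is a non-empty connected set of nodes, excluding the hole of $T$, whose nodes have in total at most one child outside the set. That child, if any, is the hole of the part. A part is therefore itself a shape or a piece.

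A *cut* partitions the nodes other than the hole into parts and single internal nodes, called *joints*.

**Lemma 3.** *Call some parts of $T$ heavy, and suppose that there are no $K$ pairwise disjoint heavy parts. Then $T$ has a cut with at most $2rK$ parts, each of which is a single leaf or is not heavy.*

*Proof.* Start with $J=\emptyset$. While some heavy part avoids $J$, choose one whose root is deepest, and add that root to $J$. A part chosen later that met an earlier one would contain its root. The chosen parts are therefore disjoint, and $|J|<K$.

Add the hole to $J$, close under least common ancestors, and add the root. The resulting set $J'$ has at most $2K$ nodes. Its internal nodes are the joints, and its leaves other than the hole are single-leaf parts.

Each component of $T\setminus J'$ has at most one child in $J'$, since the least common ancestor of two such children would lie in the component. So each component is a part, and it is not heavy because it avoids $J$. Each component hangs from a joint, so there are at most $r|J'|$ parts in total. ∎

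For a cut of a shape $T$ with parts $T_1,\dots,T_k$, the table of $T$ is determined by the tables of the parts. We call the resulting function $F:\prod_iM(T_i)\to M(T)$ the *skeleton* of the cut.

Let $Q^*(k)$ be the largest query complexity of computing the table of a shape with at most $k$ leaves, given access to its leaves. There are finitely many sets $M(T)$. Hence, for some constant $b$, each of them is realised by a shape of the same types with at most $b$ leaves.

Replace each $T_i$ by such a shape, and choose for each of its tables an assignment that produces it. A query to a new leaf is simulated by two queries to a table. So a skeleton with $k$ parts satisfies
$$Q(F)\le 2Q^*(bk).\tag{1}$$

## 4 A Query Dichotomy for Finite DSLs

We first show that, without counting, every set of inputs to a large skeleton contains one input on which some part can be skipped. We then turn these small savings into a polynomial one.

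### 4.1 Unstable sets

Let $F$ be a function on tuples and $I$ a set of coordinates. A non-empty set $R$ of tuples is *unstable on $I$* if, for all $z\in R$ and $i\in I$, some $z'\in R$ differs from $z$ only in coordinate $i$ and has $F(z')\ne F(z)$. When $I$ is not mentioned, it consists of all coordinates.

A finite semigroup is *aperiodic* if each element $g$ satisfies $g^e=g^{e+1}$ for some $e$. We use two classical facts on Green's relations (Pin 1986):

- In a finite semigroup, if $u$ and $uv$ generate the same two-sided ideal, then they generate the same right ideal. The symmetric statement holds for left ideals.
- In a finite aperiodic semigroup, two elements that generate the same right ideal and the same left ideal are equal.

**Lemma 4.** *Let $M$ be a finite aperiodic semigroup and $\ell\ge2^{|M|+1}-1$. The product map $M^\ell\to M$ has no unstable set.*

*Proof.* The projection of an unstable set on an interval of coordinates is unstable. Put $\ell_d=2^{d+1}-1$. We show by induction that every unstable subset of $M^{\ell_d}$ contains a tuple whose product generates a two-sided ideal of size at most $|M|-d$. This is trivial for $d=0$ and absurd for $d=|M|$.

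Let $R\subseteq M^{\ell_d}\times M\times M^{\ell_d}$ be unstable. By induction, some first block $\bar u$ has a product $u$ whose ideal has size at most $|M|-d$. The last blocks of the tuples starting with $\bar u$ also form an unstable set. So one of them, $\bar v$, has a product $v$ with the same bound.

By instability, $R$ contains tuples $(\bar u,g,\bar v)$ and $(\bar u,g',\bar v)$ with $ugv\ne ug'v$. The ideals of these two products are contained in those of $u$ and $v$. Suppose that both have size $|M|-d$. Then all four ideals coincide. Both products therefore generate the right ideal of $u$ and the left ideal of $v$, so they are equal, a contradiction. Hence one of the two ideals has size at most $|M|-d-1$. ∎

**Lemma 5.** *If the DSL does not count, there is a constant $N_0$ such that no skeleton has a set that is unstable on $N_0$ or more coordinates.*

*Proof.* Let $R$ be unstable on $I$ for the skeleton $F$ of a cut of $T$. Contract each part to one node, and mark the parts in $I$. Walk down from the root, always to the child whose subtree has the most marked nodes, until no marked node lies strictly below. Each step divides the number of marked nodes in the current subtree by at most $r+1$. So this number drops at least $\log_{r+1}|I|$ times.

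We obtain nodes $v_0,\dots,v_e$ along a branch of $T$, with $e\ge\log_{r+1}|I|$. Call the subtree at $v_{a-1}$ minus the subtree at $v_a$ a *segment*. Each segment is a union of parts and joints, and contains a marked part. The hole of $T$ lies in at most one segment. We keep at least $(e-1)/2$ consecutive segments that avoid it.

Colour each pair of remaining nodes by their types and by the set of tables of the shape between them. Let $\ell=2^{q+1}-1$. If $|I|$ exceeds a constant, Ramsey's theorem gives $\ell+1$ nodes whose pairs all have the same colour. This colour is a set $M$ of maps from one type to itself. It is closed under composition, because consecutive shapes have disjoint leaves.

The semigroup $M$ is aperiodic. Otherwise some $g\in M$ has a cycle of length greater than one, so some power of $g$ has a cycle of prime length $p$. The first $p$ powers of that map lie in $M$ and show that the DSL counts.

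Each $z\in R$ determines the tables $g_1,\dots,g_\ell\in M$ of the shapes between consecutive selected nodes. Changing the table of a marked part in the $a$th shape can affect only $g_a$ among them. If this change alters $F(z)$, it must alter $g_1\circ\dots\circ g_\ell$. So the image of $R$ in $M^\ell$ is unstable, contradicting Lemma 4. ∎

### 4.2 Clusters and levels

Assume that the DSL does not count, and put $N=8rN_0$. We decompose a shape recursively into *clusters*, starting with the whole shape.

A cluster $V$ with $|V|\ge N$ is cut by Lemma 3 with $K=2N_0$, a part being heavy if it has more than $|V|/K$ leaves. The parts with at least one leaf are the *children* of $V$. The other parts have constant tables.

There are at most $N/2$ children, each with at most $|V|/(2N_0)\le|V|/2$ leaves. Call a child *large* if it has at least $|V|/N$ leaves. The other children hold at most half of the leaves, so at least $N_0$ children are large.

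For $N\le\sigma\le|V|$, let $\mathrm{Front}(V,\sigma)$ be the set of maximal clusters inside $V$ with fewer than $\sigma$ leaves. These clusters partition the leaves of $V$. Clusters with sizes in $[2^i\sigma,2^{i+1}\sigma)$ are pairwise disjoint, so at most $2|V|/\sigma$ clusters inside $V$ have size at least $\sigma$. Therefore
$$|\mathrm{Front}(V,\sigma)|\le N|V|/\sigma.\tag{2}$$

The *configuration* of $V$ is the tuple of tables of its children. There are at most $q^N$ configurations. Apply Lemma 5 repeatedly to the large children, each time removing one configuration from the set that remains. This orders the configurations as $z^1,z^2,\dots$ and provides large children $i_1,i_2,\dots$ with the following property.

> **(Skip)** If $j'\ge j$ and $z^{j'}$ agrees with $z^j$ outside the child $i_j$, then $z^{j'}$ and $z^j$ give $V$ the same table.

The *level* of $V$ on an input is the index of its configuration. The order and the children $i_j$ depend on $V$, but not on the input.

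### 4.3 Evaluating a shape

Suppose that all levels are known to be at least $j$. Every cluster of level exactly $j$ then lets us skip a child. If there is no such cluster, we may use the stronger promise $j+1$. Checking which case holds at every step would cost too much, so we check only with a small probability.

**Lemma 6.** *Let $1\le j\le q^N+1$ and $0<\varepsilon<1$. There is $h\ge1$, independent of the shape, such that the following holds for all $w\ge hN$ and all clusters $U$ with $|U|\le w$. Under the promise that every cluster inside $U$ (including $U$) with at least $w/h$ leaves has level at least $j$, the table of $U$ has query complexity at most $\varepsilon w$.*

*Proof.* We use downward induction on $j$. For $j=q^N+1$, take $h=1/\varepsilon$. Either no input satisfies the promise, or $|U|<\varepsilon w$ and we read all leaves.

Assume the claim for $j+1$. Fix $\varepsilon$, and let $h$ be the corresponding constant. Put
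$$B=\varepsilon^{-2},\qquad \gamma=\frac1{BhN},$$
and choose $H$ with $(1-\gamma)^H\le\varepsilon$. We prove the claim for $j$ with $h'=Bh/(\varepsilon\gamma^H)$ in place of $h$, and with the bound $O(\varepsilon w)$. The implied constant will not depend on $\varepsilon$, so rescaling $\varepsilon$ completes the step.

Let $w\ge h'N$ and $w_0=\varepsilon\gamma^Hw$. We may assume that some input satisfies the promise. Our strategy is the call Eval($U$).

```
Eval(V):
 1  if |V| < w0: read the leaves of V and return its table
 2  σ ← |V|/B; a cluster inside V is high if it has at least σ/h leaves
 3  with probability γ:
 4      ask whether some high cluster with fewer than σ leaves has level j
 5      if not: ask for the table of each cluster in Front(V,σ),
                and return the table of V
 6  return Lazy(V)

Lazy(W):
 7  if W is not high: return Eval(W)
 8  run Lazy on all children of W except i_j
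 9  if their tables agree with z^j: return the table given by z^j
10  run Lazy on the child i_j and return the table of W
```

**Correctness.** After line 1 we have $\sigma/h\ge w_0/(Bh)=w/h'\ge N$. So every high cluster has a level, and that level is at least $j$. Line 9 is correct by (Skip). The other lines compute a table from the tables of a partition.

**Charge of lines 4 and 5.** By (2), the question in line 4 is a disjunction of at most $NB$ predicates, one for each member of $\mathrm{Front}(V,\sigma)$. By (Q3), its charge is $O(\sigma\sqrt{NB})=O(\varepsilon|V|)$.

If the answer is no, every member of the front satisfies the promise for $j+1$, with size bound $\sigma\ge hN$. Line 5 is then charged at most $NB\cdot\varepsilon\sigma=N\varepsilon|V|$. The expected charge of the two lines is thus at most $C\gamma\varepsilon|V|$, where $C$ depends only on the DSL.

**Size of the recursive calls.** Fix the input. Line 6 calls Eval on members of $\mathrm{Front}(V,\sigma/h)$, and by (2) there are at most $1/\gamma$ of them. There are two cases.

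- The answer to the question in line 4 is no. Then line 6 is reached with probability $1-\gamma$.
- The answer is yes. Then some high cluster has level $j$, and its child $i_j$ is never evaluated. This child has at least $\sigma/(hN)=\gamma|V|$ leaves.

In both cases, the calls to Eval made from line 6 have expected total size at most $(1-\gamma)|V|$.

**Total charge.** The calls to Eval at depth $d$ have expected total size at most $(1-\gamma)^dw$. Lines 4 and 5 therefore contribute at most $\sum_dC\gamma\varepsilon(1-\gamma)^dw=C\varepsilon w$.

There are at most $\gamma^{-H}$ calls at depth less than $H$. In these calls, line 1 reads at most $\gamma^{-H}w_0=\varepsilon w$ leaves. Every leaf read later belongs to a call at depth $H$, so the expected number of such leaves is at most $\varepsilon w$.

The expected total charge is at most $(C+2)\varepsilon w$, and Lemma 2 applies. ∎

**Theorem 1 (Query dichotomy).** *If a finite DSL does not count, then $Q^*(k)=O(k^{1-c})$ for some $c\in(0,1)$. If it counts, then $Q^*(k)=\Omega(k)$.*

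*Proof.* Suppose that the DSL does not count. The promise of Lemma 6 always holds for $j=1$, so $Q^*(k)=o(k)$.

For $k\ge K$, Lemma 3 cuts a shape with at most $k$ leaves into at most $2rK$ parts, each with at most $k/K$ leaves. By (1) and (Q2), there is an absolute constant $C$ such that
$$Q^*(k)\le C\,Q^*(2rbK)\,Q^*(k/K).$$
Choose $K\ge4$ with $C\,Q^*(2rbK)\le K/2$. Then $Q^*(K^e)\le(K/2)^e$ for all $e$, which gives the bound with $c=1/\log_2K$.

Suppose that the DSL counts. Compose $k$ copies of the shape of Definition 2. Let one bit per copy choose between assignments with tables $g_0$ and $g_1$. The resulting table determines the sum of the bits modulo $p$, and (Q4) gives the lower bound. ∎

## 5 Quorum Search

The algorithm has three ingredients. The solution can be cut into pieces that appear in short lists. By Theorem 1, under any weighting of the examples, a clause on a few of these pieces correlates with the outputs. Boosting (Freund and Schapire 1997) then combines such clauses into a quorum.

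### 5.1 Data structures

The *profile* of a piece records the non-terminals of its root and of its hole, and the numbers of nodes before and after the hole in preorder. For a piece without a hole, it records the root non-terminal and the number of nodes. There are $O(n^2L^2)$ profiles with at most $L$ nodes.

The *local rank* $\mathrm{rk}(\pi)$ is the number of pieces with the profile of $\pi$ and with cost at most $\mathrm{cost}(\pi)$. In particular, $\mathrm{rk}(P^*)\le t$.

**Lemma 7.** *If $\pi_1,\dots,\pi_k$ are disjoint parts of a piece $\pi$, then $\prod_i\mathrm{rk}(\pi_i)\le\mathrm{rk}(\pi)$.*

*Proof.* Replace each $\pi_i$ by a piece with the same profile and no larger cost. The result has the profile of $\pi$ and no larger cost. In its preorder sequence of rules, each replacement occupies exactly the positions of the part it replaces. Different choices therefore give different pieces. ∎

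Fix an integer $K\ge1$, and put $s=\max(n,\lceil t^{1/K}\rceil)$.

**Lemma 8.** *In time $(nLs)^{O(r)}$, we can compute for each profile with at most $L$ nodes a list of at most $s$ pieces, sorted by cost, that contains all pieces of this profile with local rank at most $s$. The program $P^*$ has a cut with at most $2rK$ parts, all of local rank at most $s$.*

*Proof.* Process the profiles by increasing size, starting from bare holes. For each profile, form all candidates that consist of a rule applied to listed pieces, and keep the $s$ cheapest. If $\mathrm{rk}(\pi)\le s$, then the immediate subtrees of $\pi$ have local rank at most $s$ by Lemma 7. By induction $\pi$ is a candidate, and it is kept however ties are broken.

Call a part of $P^*$ heavy if its local rank exceeds $s$. Since $s^K\ge t$, Lemma 7 excludes $K$ disjoint heavy parts. Single leaves have local rank at most $n\le s$. Lemma 3 gives the cut. ∎

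### 5.2 The algorithm

Besides $K$, the algorithm has a clause length $d$ and a parameter $\eta\in(0,1]$.

```
Quorum Search(K, d, η):
 1  compute the lists of Lemma 8
 2  for each cost θ of a listed piece, in increasing order:
 3      for each output value a:
 4          λ(i) ← +1 if example i has output a, and −1 otherwise
 5          start with no clauses for a
 6          repeat ⌈4 ln(2m)/η²⌉ times:
 7              μ ← the distribution proportional to exp(−η λ(i) score_a(i)/2)
 8              find a clause χ maximising E_μ[λχ], among clauses with
                    at most d tests on listed pieces of cost at most θ
 9              add χ to the clauses of a
10      if the quorum fits all examples: return it
```

We call $\mathbb E_\mu[\lambda\chi]$ the *correlation* of $\chi$.

### 5.3 An example by hand

Let $P^*=(\pi_1\wedge\pi_2)\vee\pi_3$, where each $\pi_i$ is one of $s$ equally cheap Boolean programs. Enumeration may try $s^3$ combinations. However, the expression
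$$2[\pi_1]+2[\pi_2]+4[\pi_3]-3$$
is at least $1$ when $P^*$ is true, and at most $-1$ when it is false. The absolute values of its coefficients sum to $11$. So for every distribution on the examples, some clause with at most one test has correlation at least $1/11$. Each round scans only $O(s)$ clauses.

For $\pi_1\oplus\pi_2\oplus\pi_3$ with independent uniform values, no clause on two of the pieces has any correlation. This is the effect of counting.

### 5.4 Correctness and running time

**Lemma 9.** *If, for some $\theta$, every clause chosen in line 8 has correlation at least $\eta$, then the resulting quorum fits all examples.*

*Proof.* Fix $a$, and let $\Phi=\sum_i\exp(-\eta\lambda(i)\,\mathrm{score}_a(i)/2)$. Initially $\Phi=m$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, each round multiplies $\Phi$ by at most $1-\eta^2/2+\eta^2/4$. At the end $\Phi<1$, so every term is less than $1$. Thus on each example the correct value has a positive score, and all other values have negative scores. ∎

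Fix the cut of Lemma 8, with parts $\pi_1,\dots,\pi_k$. Let $\theta^*$ be the largest cost of a part, so that $\theta^*\le\mathrm{cost}(P^*)$.

**Lemma 10.** *Suppose that the DSL does not count. There is $d=O(K^{1-c})$, depending only on $K$ and the DSL, with the following property. For every value $a$ and every distribution $\mu$, some clause with at most $d$ tests on $\pi_1,\dots,\pi_k$ has correlation at least*
$$\eta=\tfrac13(4rKq+2)^{-d}.$$

*Proof.* Let $F$ be the skeleton of the corresponding cut of the shape of $P^*$. By (1) and Theorem 1, we have $2Q(F)\le d$ for a suitable $d=O(K^{1-c})$. By (Q4), there is a function $G$ with values in $[-1,1]$ such that:

- $G\ge1/3$ where $F=a$, and $G\le-1/3$ elsewhere;
- $G$ is a sum of functions that each depend on at most $d$ tables.

Fix a default table for each part. Expand $G$ in the basis formed by products of indicators of non-default tables of distinct parts. Only products of at most $d$ indicators occur, and there are at most $(kq+1)^d$ of these. By inclusion-exclusion, each coefficient is a signed sum of at most $2^d$ values of $G$. The absolute values of the coefficients therefore sum to at most $(2kq+2)^d\le1/(3\eta)$.

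Evaluate $G$ on the tables that the parts take on each example. Since $P^*$ is a solution, $\mathbb E_\mu[\lambda G]\ge1/3$. So one of the products, with a suitable sign, has correlation at least $\eta$. ∎

**Theorem 2 (DSLs that do not count).** *Fix a finite DSL that does not count, and $\varepsilon>0$. With suitable parameters, Quorum Search runs deterministically in time*
$$t^{\varepsilon}\,(nL)^{O(1)}\,m\log m$$
*and returns a quorum that fits all examples. The quorum has $O(\log m)$ tests, each on a piece with at most $L$ nodes and cost at most $\mathrm{cost}(P^*)$. The implied constants depend only on the DSL and on $\varepsilon$.*

*Proof.* Take $d$ and $\eta$ from Lemma 10. By Lemmas 8, 9 and 10, the algorithm returns at some $\theta\le\theta^*$.

There are $(nLs)^{O(1)}$ thresholds and $(nLs)^{O(d)}$ clauses. There are $(2K)^{O(d)}\log m$ rounds, and the same bound holds for the number of tests in the output. The total time is therefore
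$$\bigl(KnL\,t^{1/K}\bigr)^{O(K^{1-c})}\,m\log m,\tag{3}$$
where the implied constant depends only on the DSL. The exponent of $t$ is $O(K^{-c})$, which is at most $\varepsilon$ for a large enough constant $K$. ∎

Letting $K$ grow gives a faster algorithm with a larger quorum. Only the local rank of $P^*$ was used, so we may assume $t\le n^L$. For $t\ge nL$, take $K=\lceil\log t/\log(nL)\rceil\le L$. Then (3) becomes
$$\exp\Bigl(O\bigl((\log t)^{1-c}(\log nL)^{c}\bigr)\Bigr)\,m\log m.$$

For constant $K$, each piece is specified by its profile and its position in a list. The quorum is thus described by $O(\log m\cdot\log(nLt))$ bits, compared with $\log t$ bits for the solution. Occam's razor (Blumer et al. 1987) therefore gives it nearly the same generalisation guarantee.

### 5.5 Arbitrary finite DSLs

If the DSL counts, a useful clause may need all the parts. We then speed up line 8 by the amplification and aggregation method of Valiant (2015) and Karppa, Kaski and Kohonen (2018). We prove the version that we need.

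**Lemma 11.** *Fix $\rho\in(0,1/2]$ and $\varepsilon>0$, and let $\eta=\rho^{1+1/(2\varepsilon)}$. Let $A_1,A_2,A_3$ be sets of at most $\nu$ functions from the examples to $\{0,1\}$. Suppose that $\mathbb E_\mu[\lambda f_1f_2f_3]\ge\rho$ for some $f_i\in A_i$. For $\delta\le1/2$, we can find a triple with $|\mathbb E_\mu[\lambda f_1f_2f_3]|\ge\eta$, with probability at least $1-\delta$, in time $O(\nu^{\omega+3\varepsilon}m\log(1/\delta))$.*

*Proof.* Put $e=\lceil\varepsilon\log(400\nu)/\log(1/\rho)\rceil$, $\Delta=\rho^e$ and $J=\lceil400\nu/\Delta^2\rceil$. Then $J=O(\nu^{1+2\varepsilon})$ and $\nu\eta^{2e}\le\Delta^2/400$.

Extend every function to $e$-tuples of examples by taking products. Draw $X_1,\dots,X_J$ independently from $\mu^e$, and draw independent uniform signs $\sigma_f$ for $f\in A_3$. One matrix product, in time $\nu^{\omega+2\varepsilon+o(1)}$, computes for all pairs $(f_1,f_2)$ the number
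$$Z=\frac1J\sum_{j}\lambda(X_j)f_1(X_j)f_2(X_j)\sum_{f\in A_3}\sigma_ff(X_j).$$
Given the signs, the mean of $Z$ is $Y=\sum_f\sigma_f\,\mathbb E_\mu[\lambda f_1f_2f]^e$. We have $\mathbb E(Z-Y)^2\le\nu/J$, so $|Z-Y|\ge\Delta/4$ has probability at most $1/25$.

If some $f$ completes the pair to a triple of correlation at least $\rho$, then one of the two values of $\sigma_f$ gives $|Y|\ge\Delta$. In this case $|Z|\ge\Delta/2$ has probability at least $23/50$.

If all completions have absolute correlation less than $\eta$, then $\mathbb EY^2\le\Delta^2/400$. In this case $|Z|\ge\Delta/2$ has probability at most $2/25$.

Repeat the experiment $O(\log(\nu/\delta))$ times. Choose a pair for which $|Z|\ge\Delta/2$ in at least a quarter of the runs, and scan $A_3$ for its best completion. Hoeffding's inequality and a union bound give the claim. ∎

**Theorem 3 (All finite DSLs).** *Fix any finite DSL and $\varepsilon>0$. A quorum with the properties stated in Theorem 2 can be found, with probability at least $2/3$, in time*
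$$t^{\omega/3+\varepsilon}\,(nL)^{O(1)}\,m\log^2m.$$

*Proof.* Fix a constant $K$. Consider a round for the value $a$ at the threshold $\theta^*$. If the examples with output $a$ have weight less than $1/4$, the empty clause with negative sign has correlation at least $1/2$.

Otherwise, group these examples by the tables of $\pi_1,\dots,\pi_k$. Some group has weight at least $\rho=q^{-2rK}/4$. Every example with these tables has output $a$, so the clause that tests them has correlation at least $\rho$.

To find a comparable clause, try all values of $k\le 2rK$, all profiles and tables of the parts, and all powers of two $s_i\le2s$ with $\prod_is_i\le2^kt$. There are $(nL\log t)^{O(1)}$ choices. By Lemma 7, one choice is correct and has $s_i\ge\mathrm{rk}(\pi_i)$ for all $i$. For that choice, $\pi_i$ is among the first $s_i$ pieces of its list.

Distribute the indices into three groups, always adding to the group whose product is smallest. Each product is at most $\nu=2s(2^kt)^{1/3}$. Each group thus defines a set of at most $\nu$ conjunctions, from which we discard those that use a piece of cost above $\theta$.

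Apply Lemma 11 to these sets, with a parameter $\varepsilon'$ and with failure probability a small constant divided by $\log m$. Replace line 8 by taking the best clause among all those found, with either sign, and the empty clauses. With probability at least $2/3$, every round at $\theta^*$ achieves the constant correlation $\eta$ of Lemma 11, and Lemma 9 applies.

Including the lists and the loop over $\theta$, the exponent of $t$ is $\omega/3+O(\varepsilon'+r/K)$. It remains to choose $\varepsilon'$ small and $K$ large. ∎

## 6 Lower Bounds and Limitations

### 6.1 Statistical queries

In the statistical query model (Kearns 1998), valuations are drawn from an unknown distribution and labelled by $P^*$. The algorithm knows the grammar, the costs and the budget. It may ask for the expectation of any function of $(x,y)$ with values in $[-1,1]$, and it receives an answer within a tolerance $\xi$. It must return, with probability at least $2/3$, any function whose error is at most $1/4$.

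Enumeration achieves this with at most $t$ queries of constant tolerance.

**Theorem 4 (Zero-one law).** *Fix a finite DSL.*

1. *If it does not count, then for every $\varepsilon>0$, $t^\varepsilon(nL)^{O(1)}$ queries of constant tolerance suffice.*
2. *If it counts, there are instances with arbitrarily large $t$ and with $n,L=O(\log t)$ that require $\Omega(t\xi^2)-1$ queries of tolerance $\xi\le1/4$.*

*Proof.* For the first item, run the boosting loop with all listed pieces. Replace the sum $\Phi$ of Lemma 9 by an expectation, which starts at $1$. Lemma 10 holds for every distribution. Stop for the value $a$ once an estimate certifies $\Phi\le1/(4q)$.

Over a bounded number of rounds the weights are bounded, and until we stop, $\Phi$ is bounded away from $0$. A constant tolerance therefore gives every correlation to within $\eta/8$. The chosen clause has correlation at least $3\eta/4$, so it multiplies $\Phi$ by at most $1-\eta^2/8$. Hence a bounded number of rounds suffices. The error is at most the sum of the final values of $\Phi$, which is at most $1/4$.

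For the second item we adapt Kearns's argument for parities. Take $C$, $a_i$ and $g_j$ from Definition 2. For $1\le i\le k$ and $e\in\{0,1\}$, let $C_{i,e}$ be a copy of $C$ with its own atoms and its own name for the root primitive. Consider the grammar
$$X_i\to C_{i,0}[X_{i+1}]\mid C_{i,1}[X_{i+1}],\qquad X_{k+1}\to a_0,$$
with auxiliary non-terminals inside the copies and unit costs. It has $t=2^k$ programs of equal cost, indexed by $e\in\{0,1\}^k$.

Draw $z_{i,e}\in\mathbb Z_p$ uniformly and independently, and set the atoms so that $C_{i,e}$ has table $g_{z_{i,e}}$. The program $e$ returns $a_{u_e}$, where $u_e=\sum_iz_{i,e_i}$.

View a query as a function $\phi(z,u)$. For $u$ uniform and independent of $z$, put $\Delta_e=\mathbb E\phi(z,u_e)-\mathbb E\phi(z,u)$. If $\zeta$ is a primitive $p$th root of unity, then
$$\Delta_e=\sum_{j=1}^{p-1}\mathbb E\bigl[\phi(z,u)\,\zeta^{j(u-u_e)}\bigr].$$
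Distinct pairs $(e,j)$ give distinct characters. By Cauchy–Schwarz and Parseval, $\sum_e|\Delta_e|^2\le p$. So at most $p/\xi^2$ targets have $|\Delta_e|\ge\xi$.

Let the oracle answer $\mathbb E\phi(z,u)$ whenever this is allowed. Fix the random choices of the algorithm, and consider the run in which all its $R$ queries receive these answers. Treat agreement with the returned function as one more query. Its expectation for independent $u$ is at most $1/2$, so success on the target $e$ requires $\Delta_e\ge1/4$ for this query. The algorithm therefore succeeds on at most $(R+1)p/\xi^2$ targets. Averaging over its random choices gives $(R+1)p/\xi^2\ge2t/3$. ∎

### 6.2 The output must be allowed to grow

Karthik, Laekhanukit and Manurangsi (2019, Theorem 1.5) proved the following under SETH. For every $k\ge2$ and $\delta>0$, no algorithm running in time $O(\nu^{k-\delta})$ on graphs with $\nu$ vertices approximates $k$-Dominating Set within a constant factor. In our setting this has a direct consequence.

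**Proposition 1.** *Assume SETH, let $\delta>0$, and consider the DSL whose only primitive is Boolean disjunction. No deterministic algorithm running in time $t^{1-\delta}(nLm)^{O(1)}$ always returns a function that fits the examples and mentions only $O(L)$ atoms.*

*Proof.* Given a graph, use one atom per vertex and the grammar of disjunctions of $k$ atoms. For each vertex, add a positive example in which exactly its closed neighbourhood is true. Add one negative example in which all atoms are false.

A dominating set of size $k$ gives a solution with $t=\nu^k$ and $L=2k-1$. Conversely, the atoms mentioned by any function that fits the examples form a dominating set. For large $k$, the algorithm would give a constant-factor approximation in time $O(\nu^{k-1})$. ∎

### 6.3 Limitations

Our results are asymptotic, and we have not implemented the algorithm. The constants from Section 4 are enormous. The exponent of $nL$ depends on $\varepsilon$, so the gain appears only once $t$ exceeds a fixed power of $nL$.

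The set of values is fixed. This excludes DSLs on unbounded strings or lists, such as those of FlashFill and DeepCoder.

The rank $t$ counts programs before pruning by observational equivalence. Theorem 2 still improves on enumeration if pruning keeps $t^{\Omega(1)}$ programs, but it need not do so if pruning is stronger.

## 7 Related Works

**Search for program synthesis.** Heap Search, Bee Search and Eco Search reduce the time per program. Other work reduces the number of programs by pruning, for example with abstract semantics (Dong et al. 2026). Combining small enumerated programs is also an established idea, using decision trees (Alur, Radhakrishna and Udupa 2017) or Boolean combinations (Raha et al. 2022). We know of no earlier guarantee that is polynomially sublinear in the rank for all finite DSLs. The dynamic programme of Lemma 8 is the usual computation of best derivations (Huang and Chiang 2005).

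**Query complexity.** The closest result to Theorem 1 is the trichotomy of Aaronson, Grier and Schaeffer (2019) for regular languages of words. There too, aperiodicity gives sublinear complexity, with the much better bound $\tilde O(\sqrt k)$. Lemma 4 can also be derived from their theorem. For trees, sublinear bounds were known for AND-OR formulas (Ambainis et al. 2010) and for balanced formulas over other Boolean gates (Reichardt and Špalek 2012). With non-Boolean values, the composition theorem (Q2) loses a constant factor at each use, so a gate-by-gate argument does not give Theorem 1. Lemma 6 is our way around this loss. Unstable sets are a variant of the pseudo-cubes used in multiclass learning (Brukhim et al. 2022).

**Learning through polynomials.** Deriving learning algorithms from threshold polynomials of low degree and low weight is a standard method (Klivans and Servedio 2006). So is obtaining the polynomials from quantum algorithms (Ambainis et al. 2010; Bun, Kothari and Thaler 2019). In particular, De Morgan formulas of size $L$ were already known to be learnable in time roughly $n^{\sqrt L}$. Our contribution is to identify all finite algebras for which this method gives a superpolynomial gain, and to make the bound relative to the rank under an arbitrary cost function. Gavaldà, Tesson and Thérien (2006) study the learnability of expressions over monoids from an algebraic viewpoint, in models of exact learning.

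## 8 Conclusions

Constant delay is optimal for listing programs, but fitting examples does not require listing them. Once a short vote is allowed, every finite DSL admits synthesis in time polynomially smaller than the rank of the solution. Every finite DSL that cannot count admits an arbitrarily small exponent. For statistical query algorithms, this condition is exact.

Three questions remain. For unrestricted algorithms on DSLs that count, we proved the upper bound $t^{\omega/3+\varepsilon}$ but no lower bound for finding a quorum. We also do not know how the best constant $c$ in Theorem 1 depends on the algebra. Finally, it would be valuable to find a condition on unbounded strings or lists that plays the role of Definition 2.
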